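# Ordinal Ranking with a Hidden Order of the Labels

Claude

*Autonomous unpublished manuscript*

**Keywords:** ordinal ranking, multiclass classification, large-margin bound, semidefinite relaxation, planted clique

## Abstract

We ask how many examples a learner saves by being told the order of the ranks. The data come from a thresholded ranker with $K$ ranks and margin $\Delta$, but the ranks are shown under meaningless names. Up to logarithmic factors, $1/\Delta^2$ examples suffice when the order is known, while standard margin bounds for efficient multiclass learning ask for $K/\Delta^2$. We give a semidefinite relaxation that learns without recovering the order, whose recovery is NP-hard. For kernel rankers, the relaxation needs $\tilde O(1/\Delta^2)$ examples, so the order is worth only logarithmic factors. For thresholded ensembles, it needs $\tilde O(\sqrt K/\Delta^2)$ examples. Under the $k$-part bipartite planted clique conjecture, no polynomial-time learner does better, up to logarithmic factors. Both upper bounds hold for every distribution and extend to noisy data through the hinge loss.

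## 1 Introduction

An ordinal ranking problem is a classification problem whose labels are ordered. For instance, tissue samples may be labeled by the stage of a disease. Suppose now that the samples are labeled by named subtypes, and that nobody knows the sequence in which the subtypes occur. The inputs still lie along one scale, but the learner sees an ordinary multiclass problem.

Lin and Li (2012) locate the difference between ordinal ranking and multiclass classification in *comparability*: the labels can be grouped into lower and higher ones that are simple to tell apart. Their reduction turns each such grouping into a binary question. It yields algorithms and large-margin bounds for two models, support vector machine (SVM) rankers and thresholded ensembles. The reduction uses two separate facts: a good order exists, and the learner knows it.

In this paper, we measure the value of the second fact. Statistically it is worth almost nothing, because the learner can try all $K!$ orders. For polynomial-time learners, we show that the answer depends on the model. Up to logarithmic factors, hiding the order leaves the sample complexity of SVM rankers unchanged. It multiplies the sample complexity of thresholded ensembles by $\sqrt K$. The upper bounds are unconditional and come from one algorithm. The matching lower bound for ensembles rests on a conjecture of Brennan and Bresler (2020), and it applies to learners with any form of output.

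Section 2 defines the problem, and Section 3 reviews earlier work. Section 4 develops the relaxation, which Section 5 applies to the two models. Section 6 contains the hardness results, and Section 7 concludes.

## 2 Hidden-Order Setup

Let $\mathcal Y$ be an unordered set of $K\ge2$ labels. The training set $\mathcal S=\{(\mathbf x_n,y_n)\}_{n=1}^N$ is drawn i.i.d. from an unknown distribution. We use the classification cost $E(r)=\Pr[r(\mathbf x)\ne y]$, since a cost like the absolute one would reveal the order. Inputs are scored by $\langle\mathbf v,\mathbf x\rangle$ in one of two models.

- **Kernel model.** The input $\mathbf x$ is a feature vector in a Hilbert space, accessed through a kernel. We require $\|\mathbf x\|_2\le1$ and $\|\mathbf v\|_2\le1$.
- **Ensemble model.** The input $\mathbf x\in\mathbb R^D$ lists the outputs of $D$ confidence functions. We require $\|\mathbf x\|_\infty\le1$ and $\|\mathbf v\|_1\le1$. Polynomial time may include a polynomial dependence on $D$.

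**Definition 1.** Let $0<\Delta\le1$. A *$\Delta$-separated ranker* consists of $\mathbf v$ and nonempty closed intervals $I_a\subseteq[-1,1]$, $a\in\mathcal Y$, at pairwise distance at least $\Delta$. It predicts the label of the interval nearest to the score. Its *hinge loss* on $(\mathbf x,y)$ is $\operatorname{dist}(\langle\mathbf v,\mathbf x\rangle,I_y)/\Delta$.

This is the usual thresholded model, with thresholds in the middle of the gaps, except that the intervals may come in any order. Let $H(\mathcal S)$ be the least average hinge loss on $\mathcal S$ over all such rankers, in all orders. A distribution is *realizable* if some $\Delta$-separated ranker has zero hinge loss almost surely.

The intervals fit into $[-1,1]$ only if $(K-1)\Delta\le2$, which we assume. Hence
$$K\le 3/\Delta. \tag{1}$$
We write $\Lambda=\ln(4ND/\Delta)$, with $D=1$ in the kernel model. The notation $\tilde O$ hides powers of $\Lambda$.

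Two standard tools will be used. Their proofs are in Appendix A. Say that a class $F$ of real functions on a finite set $J$ has *sign complexity* at most $d$, where $d\ge1$, if every $J'\subseteq J$ admits signs $\sigma_e=\pm1$ with
$$\sup_{f\in F}\Big|\sum_{e\in J'}\sigma_ef(e)\Big|\le\sqrt{d\,|J'|}.$$

**Lemma 1** (Covering). *Let $F$ have sign complexity at most $d$, and let $0<\eta\le1$. There is a set of $\exp\big(O(d\eta^{-2}\ln^2(2|J|/\eta))\big)$ functions such that every $f\in F$, clipped to $[-4,4]$, is within $\eta$ of one of them on all of $J$.*

Linear classes have sign complexity $O(\Lambda)$ in both models. Indeed, take $n$ vectors $\mathbf z_e$ of norm at most $4$ and random signs. In the Euclidean case, $\mathbb E\|\sum\sigma_e\mathbf z_e\|_2\le4\sqrt n$. In the $\ell_\infty$ case with at most $D^2$ coordinates, $\mathbb E\|\sum\sigma_e\mathbf z_e\|_\infty\le4\sqrt{2n\ln(2D^2)}$.

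**Lemma 2** (Symmetrization). *Consider a deterministic learner that outputs a classifier $r$ and marks all but $\nu=\nu(\mathcal S)$ training examples as* kept. *Suppose that every set $U$ of at most $2N$ examples has a family of at most $e^\Gamma$ subsets with the following property. Whenever the training examples lie in $U$, some member of the family contains all the examples of $U$ that $r$ misclassifies, and no kept example. Then, with probability at least $1-\delta$,*
$$E(r)\le\frac{4\nu+6\Gamma+6\ln(4/\delta)}{N}.$$

These tools give the following routine baseline.

**Proposition 1.** *Suppose that a learner selects a $\Delta$-separated ranker $r$, in any order, with average training hinge loss $h$. With probability at least $1-\delta$,*
$$E(r)\le32h+O\left(\frac{\Lambda^3/\Delta^2+\ln(1/\delta)}{N}\right).$$

*Proof.* Keep the examples of hinge loss at most $1/8$, so that $\nu\le8Nh$. Approximate the scores on $U$ within $\Delta/16$ by Lemma 1, and round the $2K$ endpoints to the same accuracy. There are $\exp(O(\Lambda^3/\Delta^2))$ outcomes. For each outcome, take the examples whose approximate score is more than $\Delta/4$ from their approximate interval. This set contains no kept example. It contains every misclassified one, whose true distance is at least $\Delta/2$. Apply Lemma 2. □

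For a fixed order, minimizing the hinge loss is a convex problem. Thus $\tilde O(1/\Delta^2)$ realizable examples give small constant error in polynomial time if the order is known. If it is hidden, they do so after $K!$ convex problems.

This number of examples is also necessary. When $K\Delta\le2$, two adjacent labels can carry any binary problem of margin $\Delta/2$. Such problems shatter $\Omega(1/\Delta^2)$ points: orthonormal vectors in the kernel model, and rows of a Hadamard matrix in the ensemble model with $D\ge1/\Delta^2$.

## 3 Related Literature

### 3.1 The Role of the Order

**Known order.** The thresholded algorithms of Shashua and Levin (2003), Crammer and Singer (2005), and Chu and Keerthi (2007) take the order as an input. So do the margin bounds of Lin and Li (2012, Theorems 5 and 6).

**Doubtful order.** Hühn and Hüllermeier (2008) study experimentally whether learners profit from an ordinal class structure. Their question is the closest one to ours. Bellmann et al. (2022) study how to detect such a structure in data. We know of no earlier analysis of the sample complexity of efficient learning under a hidden order.

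### 3.2 Learning without the Order

**One-versus-one classification.** Labels that are $j$ ranks apart are separated by a gap of at least $j\Delta$. Applying binary margin bounds pair by pair gives a total complexity of order $\sum_j(K-j)/(j\Delta)^2=\Theta(K/\Delta^2)$. This is the best distribution-free guarantee for an efficient learner that we can derive from earlier results.

**Multitask learning.** The pairs of labels can be viewed as tasks that share one direction. Aliakbarpour et al. (2024) determine the statistical complexity of shared linear representations. Argyriou et al. (2008) couple tasks through a positive semidefinite matrix, as we do. For trace-norm regularization, the bound of Maurer and Pontil (2013) asks for about $\|C\|/\Delta^2$ examples per task, where $C$ is the input covariance. It therefore saves a factor of $K$ only under an assumption on $C$. Our kernel analysis uses the same matrix concentration method as theirs, and a new constraint removes the dependence on $C$.

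The entrywise $\ell_1$ constraint that we use for ensembles comes from sparse principal component analysis (d'Aspremont et al., 2007). A square root of the number of tasks also appears in support recovery for Gaussian models (Kolar et al., 2011).

**Computational sample complexity.** Gaps between efficient and unrestricted learners were shown by Decatur et al. (2000), Daniely et al. (2013), and Berthet and Rigollet (2013). The first three steps of our hardness reduction are known devices from Ma and Wu (2015), Brennan et al. (2018), and Brennan and Bresler (2020).

Table 1: realizable examples for small constant error, up to logarithmic factors

| learner | kernel | ensemble |
|---|---|---|
| known order, polynomial time | $1/\Delta^2$ | $1/\Delta^2$ |
| hidden order, exhaustive search | $1/\Delta^2$ | $1/\Delta^2$ |
| hidden order, one-versus-one | $K/\Delta^2$ | $K/\Delta^2$ |
| hidden order, **Algorithm 1** | $1/\Delta^2$ | $\sqrt K/\Delta^2$ |
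| hidden order, lower bound for polynomial time | $1/\Delta^2$ | $\sqrt K/\Delta^2$ (conditional) |

## 4 Relaxation Framework

A $\Delta$-separated ranker separates labels $a$ and $b$ along a direction $\mathbf w_{ab}=\pm\mathbf v$ with some gap $G_{ab}$. We retain three facts about these objects that do not mention the order.

1. All directions satisfy $\mathbf w_{ab}\mathbf w_{ab}^\top\preceq W$ for one matrix $W=\mathbf v\mathbf v^\top$.
2. Few pairs have small gaps, because the intervals lie on a line.
3. A correctly oriented score difference lies in $[0,2]$, so its square is at most twice its value.

The third fact is the key to the analysis. It forces any example on which $W$ is large to have a large margin.

Call $W\succeq0$ *admissible* if $\operatorname{tr}W\le1$ in the kernel model, or if $\sum_{i,j}|W_{ij}|\le1$ in the ensemble model. Write $Q(\mathbf z)=\mathbf z^\top W\mathbf z$. Our program has variables $W$, $\mathbf w_{ab}=-\mathbf w_{ba}$, $G_{ab}=G_{ba}$ and $\xi_n\ge0$. It minimizes $\sum_n\xi_n$ subject to
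$$4\langle\mathbf w_{ab},\mathbf x_n-\mathbf x_{n'}\rangle\ \ge\ 2G_{ab}+Q(\mathbf x_n-\mathbf x_{n'})-\tfrac\Delta2(\xi_n+\xi_{n'})\quad\text{if } y_n=a\ne b=y_{n'}, \tag{2}$$
$$\mathbf w_{ab}\mathbf w_{ab}^\top\preceq W,\qquad W\text{ admissible}, \tag{3}$$
$$\Delta\le G_{ab}\le2,\qquad \sum_{\{a,b\}}\frac1{G_{ab}}\le\frac{K(1+\ln K)}{\Delta}. \tag{4}$$

By Schur complements, this is a semidefinite program of polynomial size. In the kernel model, we work in the span of the training inputs. The program is strictly feasible, and no slack needs to exceed $16/\Delta$. Any feasible point whose objective is within $1$ of the optimum will suffice.

**Algorithm 1** (Learning with a hidden order).

1. *Training:* Solve the program. Keep the examples with $\xi_n\le1$. Call a label *active* if it has a kept example.
2. *Centering:* For each pair of active labels $a,b$, choose kept inputs $\mathbf p$ of label $a$ and $\mathbf p'$ of label $b$ that minimize $\langle\mathbf w_{ab},\mathbf p-\mathbf p'\rangle$. Set $\mathbf c_{ab}=\mathbf c_{ba}=(\mathbf p+\mathbf p')/2$ and $f_{ab}(\mathbf x)=\langle\mathbf w_{ab},\mathbf x-\mathbf c_{ab}\rangle$.
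3. *Prediction:* Return the active label $a$ that has $f_{ab}(\mathbf x)>0$ for all other active $b$. If there is none, return a fixed label.

At most one label qualifies in the last step, because $f_{ab}=-f_{ba}$.

**Theorem 1** (Per-example margin bound). *Algorithm 1 keeps all but at most $12NH(\mathcal S)+1$ examples. For every kept $(\mathbf x,a)$ and every active $b\ne a$,*
$$20f_{ab}(\mathbf x)\ \ge\ 2G_{ab}+Q(\mathbf x-\mathbf c_{ab}). \tag{5}$$

*Proof.* Take any $\Delta$-separated ranker. In the kernel model, first project $\mathbf v$ onto the span of the training inputs. Let $d_n=\operatorname{dist}(\langle\mathbf v,\mathbf x_n\rangle,I_{y_n})$. Set $W=\mathbf v\mathbf v^\top$, and set $\mathbf w_{ab}=\mathbf v$ when $I_a$ is to the right of $I_b$. Set $G_{ab}=j\Delta$ when the two labels are $j$ ranks apart. Then (3) and (4) hold.

The number $u=\langle\mathbf w_{ab},\mathbf x_n-\mathbf x_{n'}\rangle$ satisfies
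$$|u|\le2,\qquad u\ge G_{ab}-d_n-d_{n'},\qquad Q(\mathbf x_n-\mathbf x_{n'})=u^2.$$
Also, $4u-u^2$ is at least $2u$ when $u\ge0$ and at least $6u$ when $u<0$. In both cases, $4u-u^2\ge2G_{ab}-6(d_n+d_{n'})$. Hence (2) holds with $\xi_n=12d_n/\Delta$. The optimum is therefore at most $12NH(\mathcal S)$, which proves the first claim.

For the second claim, drop the subscript $ab$. Let $\mathbf z$ be a kept input of label $a$ minus a kept input of label $b$. Since $G\ge\Delta$, constraint (2) gives $4\langle\mathbf w,\mathbf z\rangle\ge G+Q(\mathbf z)$. The choice of $\mathbf p,\mathbf p'$ gives $f(\mathbf x)\ge f(\mathbf p)=-f(\mathbf p')$. Thus $\langle\mathbf w,\mathbf x-\mathbf p'\rangle$ and $\langle\mathbf w,\mathbf p-\mathbf p'\rangle$ are both at most $2f(\mathbf x)$. It follows that $Q(\mathbf x-\mathbf p')$ and $Q(\mathbf p-\mathbf p')$ are both at most $8f(\mathbf x)-G$. Finally, $\mathbf x-\mathbf c=(\mathbf x-\mathbf p')-\frac12(\mathbf p-\mathbf p')$, so
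$$Q(\mathbf x-\mathbf c)\le2Q(\mathbf x-\mathbf p')+\tfrac12Q(\mathbf p-\mathbf p')\le20f(\mathbf x)-\tfrac52G.\qquad\square$$

### 4.1 Cost Bound of the Relaxation

Inequality (5) suggests measuring each margin in its own unit, roughly $G_{ab}+Q(\mathbf x-\mathbf c_{ab})$. The units depend on the solution, but we will see that they have a short description. Once they are fixed, the model enters through the following quantity.

**Definition 2.** Let $t$ range over some set of unordered pairs of labels. Consider

- numbers $\gamma_t\ge\Delta$ with $\sum_t1/\gamma_t\le2K(1+\ln K)/\Delta$;
- disjoint nonempty finite sets $J_t$;
- vectors $\mathbf u_e$, $e\in J_t$, of input norm ($\ell_2$ or $\ell_\infty$) at most $2/\gamma_t$, all in one subspace of dimension at most $2N$.

For signs $\sigma$, put
$$\mathbf g_t=|J_t|^{-1/2}\sum_{e\in J_t}\sigma_e\mathbf u_e,\qquad A(\sigma)=\sum_t\mathbf g_t\mathbf g_t^\top .$$
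Let $\bar A$ be the mean of $A(\sigma)$ over uniform signs. We call $R$ a *fluctuation bound* for the model if, for all such data, some $\sigma$ satisfies
$$\langle W,A(\sigma)\rangle\le2\langle W,\bar A\rangle+R\quad\text{for every admissible }W.$$

**Theorem 2** (Cost bound of the relaxation). *Let $R$ be a fluctuation bound. For every distribution, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$E(r)\le48H(\mathcal S)+O\left(\frac{(R+\Lambda/\Delta^2)\Lambda^2+\ln(1/\delta)}{N}\right).$$

*Proof.* Fix a set $U$ of at most $2N$ examples. We construct the family required by Lemma 2. A *solution* will mean an output of the first two steps of Algorithm 1 on $N$ examples from $U$.

*Step 1: there are few systems of units.* Let $Z$ contain all vectors $\mathbf x-(\mathbf p+\mathbf p')/2$ formed from three inputs of $U$. Then $|Z|\le(2N)^3$. The function $Q(\mathbf z)=\langle W,\mathbf z\mathbf z^\top\rangle$ is linear in $W$ and takes values in $[0,4]$ on $Z$. In the kernel model, $W$ and $\mathbf z\mathbf z^\top$ have Frobenius norms at most $1$ and $4$. In the ensemble model, the same bounds hold for their entrywise $\ell_1$ and $\ell_\infty$ norms. So these functions have sign complexity $O(\Lambda)$. By Lemma 1, each is within $\Delta$ on $Z$ of one of $\exp(O(\Lambda^3/\Delta^2))$ functions $\hat Q$, which we may take to be nonnegative.

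The *profile* of a solution consists of its active labels, its centers, one such $\hat Q$, and the rounded gaps $\gamma_{ab}=\Delta\lfloor G_{ab}/\Delta\rfloor$. Note that $\gamma_{ab}\ge\max\{\Delta,G_{ab}/2\}$. The logarithm of the number of profiles is $O(K^2\Lambda+\Lambda^3/\Delta^2)$. By (1), this is $O(\Lambda^3/\Delta^2)$.

*Step 2: the normalized margins form a small class.* Fix a profile. Let $J$ contain the triples $e=(\mathbf x,a,b)$ such that $(\mathbf x,a)\in U$ and $a,b$ are distinct active labels. Then $|J|\le2NK$. Define
$$\mathbf z_e=\mathbf x-\mathbf c_{ab},\qquad L_e=\gamma_{ab}+\hat Q(\mathbf z_e).$$
Both depend only on the profile. Every solution with this profile satisfies
$$\max\{\gamma_{ab},Q(\mathbf z_e)\}\le L_e\le2G_{ab}+Q(\mathbf z_e). \tag{6}$$
Let $F$ be the class of the functions $\psi(e)=f_{ab}(\mathbf x)/L_e$ given by these solutions.

Orient each pair $t=\{a,b\}$ in a fixed way. Then $\psi(e)=\langle\mathbf w_t,\mathbf u_e\rangle$, where $\mathbf u_e=\pm\mathbf z_e/L_e$ depends only on the profile. Given $J'\subseteq J$, split it into nonempty sets $J_t$ according to the pair. The conditions of Definition 2 hold by (4) and (6). Take the signs that the definition provides. By the Cauchy–Schwarz inequality and (3),
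$$\Big(\sum_{e\in J'}\sigma_e\psi(e)\Big)^2=\Big(\sum_t\sqrt{|J_t|}\,\langle\mathbf w_t,\mathbf g_t\rangle\Big)^2\le|J'|\sum_t\mathbf g_t^\top W\mathbf g_t\le|J'|\big(2\langle W,\bar A\rangle+R\big).$$
By (6), (4) and (1),
$$\langle W,\bar A\rangle=\sum_t\frac1{|J_t|}\sum_{e\in J_t}\frac{Q(\mathbf z_e)}{L_e^2}\le\sum_t\frac1{\gamma_t}=O(\Lambda/\Delta^2).$$
Hence $F$ has sign complexity $O(R+\Lambda/\Delta^2)$.

*Step 3: the family.* Apply Lemma 1 to $F$ with $\eta=1/50$. For each covering function $\hat\psi$, form the set of all $(\mathbf x,a)\in U$ such that $a$ is inactive, or $\hat\psi(\mathbf x,a,b)\le1/40$ for some active $b\ne a$.

Consider a solution and a function $\hat\psi$ that covers it. By (5) and (6), a kept example has $\psi\ge1/20$ against every other active label. Since $1/20-1/50>1/40$, it is outside the set. A misclassified example has an inactive label, or has $\psi\le0$ against some label. It is therefore inside the set.

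Collecting these sets over all profiles gives $\Gamma=O((R+\Lambda/\Delta^2)\Lambda^2)$. Lemma 2 and Theorem 1 complete the proof. □

## 5 Applications of Relaxation Framework

It remains to compute a fluctuation bound for each model.

### 5.1 SVM Rankers

**Theorem 3** (Large-margin bound for kernel rankers). *In the kernel model, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$E(r)\le48H(\mathcal S)+O\left(\frac{\Lambda^4/\Delta^2+\ln(1/\delta)}N\right).$$

*Proof.* We use two known inequalities. For random signs in a Hilbert space (Pinelis, 1994),
$$\Pr\Big[\big\|\textstyle\sum\sigma_e\mathbf u_e\big\|>\theta\Big]\le2\exp\Big(-\theta^2\big/\big(2\textstyle\sum\|\mathbf u_e\|^2\big)\Big).$$
For independent random symmetric matrices (Tropp, 2012, Lemma 3.4),
$$\mathbb E\operatorname{tr}\exp\Big(\sum X_t\Big)\le\operatorname{tr}\exp\Big(\sum\ln\mathbb Ee^{X_t}\Big).$$

Work in the subspace of Definition 2, and let $\rho=8\ln(4K^2)/\Delta^2$. By the first inequality and a union bound, $\|\mathbf g_t\|^2\le\rho$ for all $t$ with probability at least $3/4$.

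Let $X_t=\mathbf g_t\mathbf g_t^\top/\rho$ if $\|\mathbf g_t\|^2\le\rho$, and let $X_t=0$ otherwise. Then $0\preceq X_t\preceq I$, so $e^{X_t}\preceq I+2X_t$. Operator monotonicity of the logarithm gives $\sum_t\ln\mathbb Ee^{X_t}\preceq2\bar A/\rho$. Apply the second inequality to the $X_t$ together with the constant matrix $-2\bar A/\rho$:
$$\mathbb E\operatorname{tr}\exp\Big(\sum_tX_t-2\bar A/\rho\Big)\le2N.$$
By Markov's inequality, the matrix in the exponent has no eigenvalue above $\ln(8N)$, with probability at least $3/4$.

Both events hold for some $\sigma$, and then $A(\sigma)\preceq2\bar A+\rho\ln(8N)I$. Since $\operatorname{tr}W\le1$, we may take $R=\rho\ln(8N)=O(\Lambda^2/\Delta^2)$ in Theorem 2. □

The bound does not involve $K$. On realizable data, it matches the lower bound for a *known* order up to logarithmic factors.

### 5.2 Thresholded Ensembles

**Theorem 4** (Large-margin bound for ensemble rankers). *In the ensemble model, with probability at least $1-\delta$, Algorithm 1 satisfies*
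$$E(r)\le48H(\mathcal S)+O\left(\frac{\sqrt K\,\Lambda^3/\Delta^2+\ln(1/\delta)}N\right).$$

*Proof.* Each coordinate of $\mathbf g_t$ has subgaussian norm $O(1/\gamma_t)$. A centered product of two coordinates therefore has subexponential norm $\kappa_t=O(1/\gamma_t^2)$. Each entry of $A(\sigma)-\bar A$ is a sum over $t$ of independent variables of this kind. By Bernstein's inequality, its absolute value is
$$O\Big(\sqrt{\theta\textstyle\sum_t\kappa_t^2}+\theta\max_t\kappa_t\Big)$$
with probability at least $1-2e^{-\theta}$ (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). Moreover,
$$\sum_t\gamma_t^{-4}\le\Delta^{-3}\sum_t\gamma_t^{-1}\le2K(1+\ln K)/\Delta^4.$$
Take $\theta=\ln(4D^2)$ and a union bound over the entries. For some $\sigma$, all entries are $O(\sqrt K\Lambda/\Delta^2)$ in absolute value. Since $\sum|W_{ij}|\le1$, we may take $R=O(\sqrt K\Lambda/\Delta^2)$ in Theorem 2. □

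## 6 Hardness Results

### 6.1 The Factor $\sqrt K$ Is Necessary

We use the $k$-part bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3 of the arXiv version).

Consider a binary matrix with $T$ rows and $M$ columns, whose rows are split into $k$ known blocks of equal size. Under the *null* hypothesis, the entries are independent fair bits. Under the *planted* hypothesis, one uniform row from each block and a uniform set $C$ of $s$ columns are chosen. The resulting $k\times s$ submatrix is set to ones, and the other entries remain independent fair bits.

**Conjecture 1.** *Let $T$ and $M$ be polynomially related, with $k=o(\sqrt T)$ and $s=o(\sqrt M)$. No randomized polynomial-time test distinguishes the two hypotheses with both error probabilities tending to zero.*

As is customary, the test is given the parameters and can sample Gaussian variables.

**Theorem 5** (Lower bound for ensemble rankers). *Assume Conjecture 1. Let $K\to\infty$ through powers of two. Let $1/\Delta$ be an integer with $4K\le1/\Delta\le K^{O(1)}$, and let $D=\Delta^{-5}+1$. In the ensemble model, no polynomial-time learner that uses*
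$$N=o\left(\frac{\sqrt K}{\Delta^2\ln^4K}\right)$$
*examples achieves $E(r)\le1/4$ with probability at least $2/3$ on every realizable distribution. The learner may output any classifier that can be evaluated in polynomial time.*

*Proof.* Suppose that such a learner exists. Put $T=K/2$, $M=D-1$, $s=1/\Delta^2$ and $\lambda=\ln T$. We may assume $N\ge s$, since extra examples can be ignored. Choose integers $q\to\infty$, with $q\le\lambda$, so slowly that $N'=(q+1)N$ is still $o(\sqrt T/(\Delta^2\lambda^4))$. Let $k$ be the least power of two that is at least $12\lambda^4\Delta^2N'$, and set
$$m=\lceil2N'/T\rceil,\qquad\alpha=2\lambda\Delta,\qquad\mu=\alpha\sqrt{mT/k}.$$
Then $k=o(\sqrt T)$, $k$ divides $T$ for large $T$, and $s=o(\sqrt M)$. Also $mT\le3N'$, so $\mu\le1/\lambda$. All sizes are polynomial in $T$. Hence errors of $e^{-\Omega(\lambda^2)}$ per entry or per example sum to $o(1)$.

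We turn the binary matrix into $N'$ examples. In the planted case, we condition on the planted rows and columns.

*Step 1: Gaussian entries.* Let $\varphi$ be the standard normal density. Let $\varphi_1$ be the density of $\mathcal N(\mu,1)$ conditioned on $(-\infty,\lambda/3]$. Then $\varphi_1\le(1+o(1))e^{1/3}\varphi\le2\varphi$. Replace each one by a draw from $\varphi_1$. Replace each zero by a draw from the density $2\varphi-\varphi_1$, using rejection sampling. A fair bit becomes $\mathcal N(0,1)$. A planted entry becomes $\mathcal N(\mu,1)$, up to total variation $e^{-\Omega(\lambda^2)}$.

*Step 2: spreading the signal.* Multiply each block of rows by an orthogonal Hadamard matrix, whose entries are $\pm\sqrt{k/T}$. Each block has exactly one planted row. Row $t$ therefore becomes $\mathcal N(\omega_t\alpha\sqrt m\,\mathbf 1_C,I)$ for some sign $\omega_t$, and the rows are independent. Under the null hypothesis, the rows are independent $\mathcal N(0,I)$.

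*Step 3: copies.* Stack each row with $m-1$ fresh standard normal rows. Apply an orthogonal $m\times m$ matrix whose first column has all entries $1/\sqrt m$. For each $t$, this gives $m$ independent vectors with law $\mathcal N(\omega_t\alpha\mathbf 1_C,I)$, or $\mathcal N(0,I)$ under the null hypothesis.

*Step 4: examples.* Draw $t\in\{1,\dots,T\}$ and $\tau=\pm1$ uniformly, and take an unused vector $\mathbf z$ for $t$. Output
$$\mathbf x=\big(t/T,\ \tau\mathbf z/\lambda\big)\ \text{clipped to }[-1,1]^D,\qquad y=(t,\tau).$$
Repeat this $N'$ times. The probability of running out of vectors is at most $Te^{-N'/(3T)}=o(1)$. Up to total variation $o(1)$, the examples are thus i.i.d.

*The planted case.* Except with probability $e^{-\Omega(\lambda^2)}$, an example needs no clipping, and the mean of $\mathbf z$ over $C$ is within $\lambda\Delta=\alpha/2$ of $\omega_t\alpha$. Let $\mathbf v$ put weight $1/2$ on the first coordinate and weight $1/(2s)$ on each coordinate in $C$. Then $\|\mathbf v\|_1=1$. On the event above,
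$$\langle\mathbf v,\mathbf x\rangle\in I_{(t,\tau)}:=\frac t{2T}+\tau\omega_t\Big[\frac\Delta2,\frac{3\Delta}2\Big].$$
These intervals lie in $[-1,1]$. Two with the same $t$ are $\Delta$ apart. Two with different $t$ are at least $1/(2T)-3\Delta\ge\Delta$ apart. Conditioning on the event therefore gives a realizable distribution. Our sample is within total variation $o(1)$ of an i.i.d. sample from it.

*The null case.* Here $\tau$ is independent of $\mathbf x$, so every classifier has error at least $1/2$.

*The test.* Run the learner, with its time bounds enforced, on $q$ disjoint sets of $N$ examples. Declare "planted" if some output has error at most $3/8$ on the remaining $N$ examples. By Hoeffding's inequality, the test errs with probability at most $qe^{-N/32}+o(1)$ in the null case. In the planted case, it errs with probability at most $3^{-q}+e^{-N/32}+o(1)$. This contradicts Conjecture 1. □

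In these instances, the learner knows the order except for $K/2$ swaps of adjacent labels. Those $K/2$ bits alone are worth a factor of $\sqrt K$ in examples, up to logarithmic factors.

### 6.2 Recovering the Order

Algorithm 1 predicts labels without producing an order. The next theorem explains why.

**Theorem 6** (Hardness of ordering). *In both models, it is NP-hard to distinguish training sets with $H(\mathcal S)=0$ at $\Delta=1/(25K)$ from those on which no $\mathbf v$ places the labels in disjoint intervals.*

*Proof.* Take a 3-CNF formula on $T-1$ variables, with three distinct variables per clause. Use basis vectors $\mathbf e_*,\mathbf e_0,\dots,\mathbf e_{T-1}$, and represent literals by $\pm\mathbf e_i$. For $1\le i<T$, let $Z_i=\{\mathbf e_i+\mathbf e_0/2,\ \mathbf e_i-\mathbf e_0/2\}$. Let $Z_T$ contain $\mathbf e_0$ and, for each clause, the sum of its literals plus $\frac32\mathbf e_0$. For each $\mathbf z\in Z_t$ and $\tau=\pm1$, create the input $\frac t{2T}\mathbf e_*+\tau\mathbf z/5$ with label $(t,\tau)$. All inputs have Euclidean norm below $1$, and $K=2T$.

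Suppose that $\mathbf v$ places the labels in disjoint intervals. Then $\langle\mathbf v,\mathbf z\rangle$ has a constant nonzero sign on each $Z_t$. Negate $\mathbf v$ if needed to make this sign positive on $Z_T$. Then $v_0>0$, and $|v_i|>v_0/2$ for $1\le i<T$. A clause falsified by the signs of the $v_i$ would have $\langle\mathbf v,\mathbf z\rangle<0$. So the formula is satisfiable.

Conversely, take a satisfying assignment $\beta_i=\pm1$. Let $\eta=1/(10T)$ and $\mathbf v=\mathbf e_*/2+\eta(\mathbf e_0+\sum_i\beta_i\mathbf e_i)$. Then $\|\mathbf v\|_2\le\|\mathbf v\|_1<1$. On each $Z_t$, the number $\langle\mathbf v,\mathbf z\rangle$ has constant sign and absolute value in $[\eta/2,9\eta/2]$. The two labels for $t$ thus occupy the intervals $t/(4T)\pm[\eta/10,9\eta/10]$. All these intervals are at least $\eta/5=1/(25K)$ apart. □

## 7 Conclusion

We separated the existence of an order on the labels from the knowledge of that order. A single semidefinite program exploits the former without the latter. For kernel rankers, it matches the sample complexity of a learner who knows the order, up to logarithmic factors. For thresholded ensembles, it pays an extra factor of $\sqrt K$, which is unavoidable under Conjecture 1.

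Two questions remain open. The first is whether Theorem 4 can be achieved with only a weak-learning oracle, rather than an explicit list of confidence functions. The second is what the order is worth for linear rankers without a margin.

## References

Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., and Ullman, J. (2024). Metalearning with very few samples per task. In *Conference on Learning Theory*. arXiv:2312.13978.

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44:615–631.

Argyriou, A., Evgeniou, T., and Pontil, M. (2008). Convex multi-task feature learning. *Machine Learning*, 73:243–272.

Bellmann, P., Lausser, L., Kestler, H. A., and Schwenker, F. (2022). A theoretical approach to ordinal classification: Feature space-based definition and classifier-independent detection of ordinal class structures. *Applied Sciences*, 12:1815.

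Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In *Conference on Learning Theory*.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. In *Conference on Learning Theory*. arXiv:2005.08099.

Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. In *Conference on Learning Theory*.

Chu, W. and Keerthi, S. S. (2007). Support vector ordinal regression. *Neural Computation*, 19:792–815.

Crammer, K. and Singer, Y. (2005). Online ranking by projecting. *Neural Computation*, 17:145–175.

Daniely, A., Linial, N., and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. In *Advances in Neural Information Processing Systems*.

d'Aspremont, A., El Ghaoui, L., Jordan, M. I., and Lanckriet, G. R. G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 49:434–448.

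Decatur, S. E., Goldreich, O., and Ron, D. (2000). Computational sample complexity. *SIAM Journal on Computing*, 29:854–879.

Hühn, J. C. and Hüllermeier, E. (2008). Is an ordinal class structure useful in classifier learning? *International Journal of Data Mining, Modelling and Management*, 1(1).

Kolar, M., Lafferty, J., and Wasserman, L. (2011). Union support recovery in multi-task learning. *Journal of Machine Learning Research*, 12:2415–2435.

Lin, H.-T. and Li, L. (2012). Reduction from cost-sensitive ordinal ranking to weighted binary classification. *Neural Computation*, 24:1329–1367.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *The Annals of Statistics*, 43:1089–1116.

Maurer, A. and Pontil, M. (2013). Excess risk bounds for multitask learning with trace norm regularization. In *Conference on Learning Theory*. arXiv:1212.1496.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22:1679–1706.

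Shashua, A. and Levin, A. (2003). Ranking with large margin principle: Two approaches. In *Advances in Neural Information Processing Systems*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use the covering theorem of Alon et al. (1997). If a $[-4,4]$-valued class on $J$ has fat-shattering dimension at most $p$ at scale $\eta/4$, where $p\ge1$, then it has an $\ell_\infty$ cover of radius $\eta$ whose size has logarithm $O(p\ln^2(2|J|/\eta))$.

Suppose that the clipped class shatters $J'$ at scale $\eta/4$. Take the signs $\sigma$ from the definition of sign complexity. The patterns $\sigma$ and $-\sigma$ are realized by the clipped versions of some $f,f'\in F$. Clipping is monotone and $1$-Lipschitz, so $\sigma_e(f(e)-f'(e))\ge\eta/2$ on $J'$. Summing gives $\eta|J'|/2\le2\sqrt{d|J'|}$. Hence we may take $p=16d/\eta^2$. □

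*Proof of Lemma 2.* Let $\theta=3(\Gamma+\ln(4/\delta))$, so that $\theta\ge4$. Call $\mathcal S$ *bad* if $NE(r)>4\nu+2\theta$. Draw an independent sample $\mathcal S'$ of size $N$. If $\mathcal S$ is bad, then $NE(r)\ge8$. By Chebyshev's inequality, $r$ then makes more than $2\nu+\theta$ errors on $\mathcal S'$ with probability at least $1/2$.

Let $U=\mathcal S\cup\mathcal S'$. For a member $B$ of its family, let $n_B$ and $n'_B$ count the examples of $\mathcal S$ and $\mathcal S'$ that lie in $B$, with multiplicity. On the event above, some $B$ has $n_B\le\nu$ and $n'_B-2n_B>\theta$.

Now swap the $n$-th examples of the two samples with probability $1/2$, independently for each $n$. This preserves both $U$ and the joint distribution. For a fixed $B$, each pair contributes independently to $n'_B-2n_B$. The contribution is $0$, or $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/3}+e^{-2/3})/2<1$, Markov's inequality gives $\Pr[n'_B-2n_B>\theta]\le e^{-\theta/3}$. A union bound shows that $\mathcal S$ is bad with probability at most $2e^{\Gamma-\theta/3}\le\delta$. □
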